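\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Posterior Consistency for Tree-Embedded Bayesian Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian factor models with infinitely many factors avoid fixing the latent dimension, and a basic question is whether they recover the data-generating distribution as the sample grows.
\cite{awaya2026} proved that this is so for a tree-embedded factor model for categorical distributions, allowing spatially correlated loadings and categories of probability zero.
In this paper, we give a simpler proof of their theorem in full.
Once the loadings and all later factors are fixed, the matrix of logits is an invertible affine function of finitely many standard Gaussian factors.
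The prior therefore has full support, and the infinite series never has to be approximated.
A single open set, defined by lower bounds on the cell probabilities, then yields both the Kullback--Leibler support condition and posterior consistency.
Independent loadings, spatial loadings and zero cells are covered by the same argument.
\end{abstract}

\section{Introduction}

Grouped data, such as the age and gender composition of a population recorded at many locations, provide one categorical distribution for each observational unit.
To describe such a collection through a few common characteristics, \cite{awaya2026} map each distribution to a Euclidean vector by the logistic-tree transformation \citep{jara2011, wang2026}.
They model these vectors with the infinite factor prior of \cite{bhattacharya2011}, combined with a simultaneous autoregressive (SAR) structure on the loadings.
Their main theorem (Theorem~3.1 in that paper) states that the prior gives positive mass to every Kullback--Leibler (KL) neighborhood of the truth, even if some true cell probabilities vanish, and that the posterior is consistent.

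The usual way to prove a support property for a factor prior is to factorize the true parameter and to require the random factorization to be close to it \citep{bhattacharya2011, legramanti2020, huang2026}.
With infinitely many factors, the remainder of the series must be small on the same event.
The proof in \citet[Appendix~B]{awaya2026}, the only earlier proof of their theorem that we know, follows this route.
It derives almost sure exponential decay of the loadings, bounds the truncation error by a Gaussian tail inequality, and combines the events for the leading terms and the remainder by conditional independence.
A Lipschitz estimate along the paths of the tree then converts closeness of logits into a KL bound.
Zero cells have infinite logits, so they require a second approximation, in which the logits are clipped.

We replace these approximations with two observations.
First, the remainder need not be small.
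With $M$ locations, the first $M$ loading vectors form a basis of $\mathbb{R}^M$, so the first $M$ factors can move the logits anywhere, whatever the remainder is.
All that must be known about the series is that it converges.
Second, the truth need not be embedded.
It is enough that each model probability exceed a fixed fraction of the true one, and this requirement holds automatically at a zero cell.
The resulting proof has no truncation error, no factorization of the truth, no Lipschitz estimate and no separate boundary case.

The individual tools are not new.
For the convergence of the series, we sum expectations geometrically as in \cite{bhattacharya2011}, and we handle the SAR matrix with the row-sum bound and the fractional moment used by \cite{awaya2026}.
The conditional normality of a factor model and mixing with the uniform distribution are standard devices, and neighborhoods with bounded likelihood ratios appear, for example, in \cite{ghosal2000}.
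The step from prior support to consistency is classical \citep{freedman1963, schwartz1965}.
We include a short proof of it, which centers the posterior at the empirical proportions as in \cite{diaconis1990} and compares the true law with the prior predictive law as in \cite{schwartz1965} and \cite{kleijn2021}.
No result of \cite{awaya2026} is assumed.

Section~\ref{sec: model} recalls the model, Section~\ref{sec: theory} states the results, and Section~\ref{sec: discussion} comments on their scope.
Appendix~\ref{appendix: proofs} contains the complete proofs.

\section{Tree-Embedded Factor Models}
\label{sec: model}

In this section, we recall the model of \cite{awaya2026}.
Throughout, $\|\cdot\|$ denotes the largest absolute entry of a vector or matrix.

\subsection{Logistic-tree decomposition}

Let $\Omega=\{1,\dots,N+1\}$, $N\ge1$, be the set of categories.
We write $\mathcal{P}'_{N+1}$ for the set of all distributions on $\Omega$ and $\mathcal{P}_{N+1}$ for the subset with strictly positive masses.
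Fix a dyadic partition tree $T$ whose leaves are the categories.
Its set $\mathcal{N}(T)$ of internal nodes has $N$ elements, and each $A\in\mathcal{N}(T)$ has children $A_l$ and $A_r$.
The embedding $\mathcal{E}_T:\mathcal{P}_{N+1}\to\mathbb{R}^N$ sends $P$ to the logits
\[
\psi(A)=\log\frac{P(A_l)}{P(A_r)},\qquad A\in\mathcal{N}(T).
\]
Conversely, given any vector of logits, the mass of a category is the product, along its path from the root, of $1/(1+e^{-\psi(A)})$ for each left turn and $1/(1+e^{\psi(A)})$ for each right turn.
Both maps are continuous, so $\mathcal{E}_T$ is a homeomorphism.

\subsection{Infinite factor model with spatial correlations}

The parameter is $\bm{P}=(P_1,\dots,P_M)\in(\mathcal{P}_{N+1})^M$, one distribution for each of $M$ locations, and we identify it with the matrix of cell probabilities $p_{ij}=P_i(\{j\})$.
Let $\bm{\Psi}$ be the $M\times N$ matrix whose $i$th row is $\mathcal{E}_T(P_i)$.
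The prior $\Pi$ is the law of $\bm{P}$ when
\begin{equation}
\bm{\Psi}=\iota_M\bm{\mu}^\top+\sum_{k=1}^\infty\bm{\Lambda}_{\cdot k}\,\bm{\eta}_k^\top,
\qquad
(I_M-\rho_kW)\bm{\Lambda}_{\cdot k}=(\delta_1\cdots\delta_k)^{-1/2}\,\bm{\xi}_k .
\label{eq: model}
\end{equation}
Here $\iota_M$ is the vector of ones, $\bm{\mu}\in\mathbb{R}^N$ is fixed, and $W$ is a fixed nonnegative $M\times M$ matrix with row sums at most one.
A row-normalized adjacency matrix gives the SAR model, and $W=0$ gives the model with independent loadings.
The following random elements are mutually independent:
\begin{itemize}
\item the factors $\bm{\eta}_k\sim N(\bm{0},I_N)$;
\item $\delta_1\sim\mathrm{Gamma}(a_1,1)$ and $\delta_k\sim\mathrm{Gamma}(a_2,1)$ for $k\ge2$;
\item the truncated normal variables $\rho_k\sim\mathrm{TN}_{(-1+c,\,1-c)}(m_\rho,s_\rho^2)$, where $0\le c<1$;
\item the entries $\xi_{ik}$ of $\bm{\xi}_k\in\mathbb{R}^M$, which follow the Student $t_\nu$ distribution.
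\end{itemize}

\noindent
{\it Remark:}
\cite{awaya2026} write the last item hierarchically, as a centered normal variable with local precision $\phi_{ik}\sim\mathrm{Gamma}(\nu/2,\nu/2)$.
We have integrated out $\phi_{ik}$, which leaves $\Pi$ unchanged.
They take $c>0$ in the description of the model and $c=0$ in the proofs, and we cover both choices.

\section{Theoretical properties of the factor model}
\label{sec: theory}

\subsection{Assumptions on the data-generating process}

Let $\bm{P}^{(0)}=(P_1^{(0)},\dots,P_M^{(0)})$ be any element of $(\mathcal{P}'_{N+1})^M$.
Its cell probabilities $p^{(0)}_{ij}$ may be zero.
We work under the same conditions as \cite{awaya2026}.

\begin{assumption}
\label{assumption}
The observations $X_1,X_2,\ldots\in\Omega^M$ are i.i.d.\ from $P^{(0)}=\bigotimes_{i=1}^MP_i^{(0)}$, and the prior has $\nu>2$ and $a_2>2$.
\end{assumption}

No restriction is placed on $a_1>0$.
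We write $X^{(n)}=(X_1,\dots,X_n)$.

\subsection{Support of the prior and posterior consistency}

The first proposition shows that the prior is well defined.

\begin{prop}
\label{prop: convergence}
Under Assumption~\ref{assumption}, with probability one, every matrix $I_M-\rho_kW$ is invertible and
\[
\sum_{k=1}^\infty\|\bm{\Lambda}_{\cdot k}\|\,(1+\|\bm{\eta}_k\|)<\infty .
\]
In particular, the series in Eq~\eqref{eq: model} converges absolutely.
\end{prop}

This also gives Propositions~3.1 and~3.2 of \cite{awaya2026}, namely that the loadings are square summable, the logits are finite, and the partial sums converge in probability.
The next proposition is the main step.

\begin{prop}
\label{prop: support}
Under Assumption~\ref{assumption}, $\Pi(B)>0$ for every nonempty relatively open subset $B$ of $(\mathcal{P}_{N+1})^M$.
\end{prop}

Applying it to one explicit family of sets, we obtain the theorem.

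\begin{thm}[\citealp{awaya2026}]
\label{thm: consistency}
Under Assumption~\ref{assumption}, the following hold for every $\bm{P}^{(0)}\in(\mathcal{P}'_{N+1})^M$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$,
\[
\Pi\!\left(\sum_{i=1}^M D_{KL}\!\left(P_i^{(0)}\,\|\,P_i\right)<\epsilon\right)>0 .
\]
\item[(ii)] For every $s>0$, almost surely under $P^{(0)}$,
\[
\Pi\!\left(\|\bm{P}-\bm{P}^{(0)}\|>s\mid X^{(n)}\right)\to0\qquad(n\to\infty).
\]
\end{enumerate}
\end{thm}

Since $\bm{P}\mapsto\bigotimes_iP_i$ is continuous, part~(ii) shows that the posterior probability of every weak neighborhood of $P^{(0)}$ tends to one almost surely.
That is, the posterior is weakly consistent.

\section{Discussion}
\label{sec: discussion}

In this paper, we proved posterior consistency for the tree-embedded factor model without approximating either the factor series or the true logits.
The proof separates the roles of the components of the prior: shrinkage makes the series converge, and the Gaussian factors provide the support.
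Apart from convergence, we use only that the loadings are independent of the factors and that the first $M$ loading vectors are almost surely linearly independent.
Theorem~\ref{thm: consistency} therefore holds, with the same proof, for any loading prior with these three properties, whatever its spatial structure.

This includes the model truncated at any level $K\ge M$.
Some lower bound on $K$ is needed.
If $K<\min(M,N)$, then $\bm{\Psi}-\iota_M\bm{\mu}^\top$ is confined to the closed proper subset of matrices of rank at most $K$.
A truth with positive cells whose centered logits lie outside this set has a neighborhood of prior mass zero, so the posterior is inconsistent there.

\begin{thebibliography}{99}

\bibitem[Awaya et~al.(2026)]{awaya2026}
N.~Awaya, K.~Sasaki, S.~Sugasawa, and G.~Kobayashi.
Tree-embedded Bayesian factor models for multidimensional categorical distributions.
arXiv:2603.02502, 2026.

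\bibitem[Bhattacharya and Dunson(2011)]{bhattacharya2011}
A.~Bhattacharya and D.~B. Dunson.
Sparse Bayesian infinite factor models.
\emph{Biometrika}, 98:291--306, 2011.

\bibitem[Diaconis and Freedman(1990)]{diaconis1990}
P.~Diaconis and D.~Freedman.
On the uniform consistency of Bayes estimates for multinomial probabilities.
\emph{The Annals of Statistics}, 18:1317--1327, 1990.

\bibitem[Freedman(1963)]{freedman1963}
D.~A. Freedman.
On the asymptotic behavior of Bayes' estimates in the discrete case.
\emph{The Annals of Mathematical Statistics}, 34:1386--1403, 1963.

\bibitem[Ghosal et~al.(2000)]{ghosal2000}
S.~Ghosal, J.~K. Ghosh, and A.~W. van~der Vaart.
Convergence rates of posterior distributions.
\emph{The Annals of Statistics}, 28:500--531, 2000.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

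\bibitem[Huang and Kang(2026)]{huang2026}
H.-H. Huang and S.~Kang.
Bayesian low-rank latent-cluster regression for mixed health outcomes.
arXiv:2605.11935, 2026.

\bibitem[Jara and Hanson(2011)]{jara2011}
A.~Jara and T.~E. Hanson.
A class of mixtures of dependent tail-free processes.
\emph{Biometrika}, 98:553--566, 2011.

\bibitem[Kleijn(2021)]{kleijn2021}
B.~J.~K. Kleijn.
Frequentist validity of Bayesian limits.
\emph{The Annals of Statistics}, 49:182--202, 2021. arXiv:1611.08444.

\bibitem[Legramanti et~al.(2020)]{legramanti2020}
S.~Legramanti, D.~Durante, and D.~B. Dunson.
Bayesian cumulative shrinkage for infinite factorizations.
\emph{Biometrika}, 107:745--752, 2020.

\bibitem[Schwartz(1965)]{schwartz1965}
L.~Schwartz.
On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4:10--26, 1965.

\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, J.~Mao, and L.~Ma.
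A tree-based model for addressing sparsity and taxa covariance in microbiome compositional count data.
2026. Preprint at arXiv:2106.15051.

\end{thebibliography}

\appendix

\section{Proofs of theoretical properties}
\label{appendix: proofs}

\subsection{Convergence of the series}

\begin{proof}[Proof of Proposition~\ref{prop: convergence}]
For $v\in\mathbb{R}^M$ we have $\|Wv\|\le\|v\|$, so $\|(I_M-\rho_kW)v\|\ge(1-|\rho_k|)\|v\|$.
Hence $I_M-\rho_kW$ is invertible, and
\[
\|\bm{\Lambda}_{\cdot k}\|\,(1+\|\bm{\eta}_k\|)\le(\delta_1\cdots\delta_k)^{-1/2}\,Y_k,
\qquad
Y_k:=\frac{\|\bm{\xi}_k\|\,(1+\|\bm{\eta}_k\|)}{1-|\rho_k|}.
\]
The $Y_k$ are identically distributed and independent of $(\delta_1,\delta_2,\dots)$.
Moreover $E[Y_1^{1/2}]<\infty$, because $\bm{\xi}_1$, $\bm{\eta}_1$ and $\rho_1$ are independent, the first two are integrable, $\rho_1$ has a bounded density, and $\int_{-1}^1(1-|\rho|)^{-1/2}d\rho<\infty$.
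By Jensen's inequality,
\[
q:=E[\delta_2^{-1/4}]\le\big(E[\delta_2^{-1}]\big)^{1/4}=(a_2-1)^{-1/4}<1 .
\]
Therefore, with the empty product equal to one,
\[
E\left[\sum_{k=1}^\infty(\delta_2\cdots\delta_k)^{-1/4}\,Y_k^{1/2}\right]
=E[Y_1^{1/2}]\sum_{k=1}^\infty q^{k-1}<\infty .
\]
The series inside the expectation is thus finite almost surely, and so is the sum of the squares of its terms.
Multiplying that sum by $\delta_1^{-1/2}$ proves the claim.
\end{proof}

\subsection{Full support}

\begin{proof}[Proof of Proposition~\ref{prop: support}]
Since $\mathcal{E}_T$ is a homeomorphism, it suffices to show that $\Pr(\bm{\Psi}\in O)>0$ for every nonempty open $O\subset\mathbb{R}^{M\times N}$.
Write
\[
\bm{\Psi}=LH+R,
\]
where $L$ is the $M\times M$ matrix with columns $\bm{\Lambda}_{\cdot1},\dots,\bm{\Lambda}_{\cdot M}$, $H$ is the $M\times N$ matrix with rows $\bm{\eta}_1^\top,\dots,\bm{\eta}_M^\top$, and $R=\iota_M\bm{\mu}^\top+\sum_{k>M}\bm{\Lambda}_{\cdot k}\bm{\eta}_k^\top$ is finite almost surely by Proposition~\ref{prop: convergence}.
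The entries of $H$ are i.i.d.\ standard Gaussian, and $H$ is independent of $(L,R)$.

Given all $\delta_k$ and $\rho_k$, the matrix $L$ is an invertible linear image of $(\bm{\xi}_1,\dots,\bm{\xi}_M)$, so it has a Lebesgue density.
Singular matrices form a Lebesgue null set, hence $L$ is invertible almost surely.
The set $L^{-1}(O-R)$ is then nonempty and open, so it has positive Gaussian measure:
\[
\Pr(\bm{\Psi}\in O\mid L,R)=\Pr\big(H\in L^{-1}(O-R)\mid L,R\big)>0\qquad\text{almost surely.}
\]
Taking expectations completes the proof.
\end{proof}

\subsection{KL support and posterior consistency}

\begin{proof}[Proof of Theorem~\ref{thm: consistency}]
(i) Put $\alpha=e^{-\epsilon/M}\in(0,1)$ and
\[
B_\epsilon=\left\{\bm{P}\in(\mathcal{P}_{N+1})^M:\ p_{ij}>\alpha\,p^{(0)}_{ij}\ \text{ for all } i,j\right\}.
\]
This set is relatively open and contains the point $p_{ij}=\alpha\,p^{(0)}_{ij}+(1-\alpha)/(N+1)$, so $\Pi(B_\epsilon)>0$ by Proposition~\ref{prop: support}.
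On $B_\epsilon$,
\[
\sum_{i=1}^MD_{KL}\!\left(P_i^{(0)}\,\|\,P_i\right)
=\sum_{i=1}^M\ \sum_{j:\,p^{(0)}_{ij}>0}p^{(0)}_{ij}\log\frac{p^{(0)}_{ij}}{p_{ij}}
<M\log\frac1\alpha=\epsilon .
\]

(ii) One could now invoke Schwartz's theorem, as \cite{awaya2026} do, but the set $B_\epsilon$ gives a direct proof.
For a sample $x\in(\Omega^M)^n$, let $n_{ij}$ be the count of category $j$ at location $i$, and let $\hat{\bm{P}}(x)=(n_{ij}/n)_{i,j}$.
Write $f_{\bm{P}}(x)=\prod_{i,j}p_{ij}^{n_{ij}}$ for the likelihood, with $0^0=1$, and $m(x)=\int f_{\bm{P}}(x)\,\Pi(d\bm{P})>0$.
The counts add up to $nM$, so $f_{\bm{P}}\ge\alpha^{nM}f_{\bm{P}^{(0)}}$ for $\bm{P}\in B_\epsilon$.
Consequently,
\begin{equation}
m(x)\ge e^{-n\epsilon}\,\Pi(B_\epsilon)\,f_{\bm{P}^{(0)}}(x)\qquad\text{for every }x.
\label{eq: domination}
\end{equation}

Let $r=s/2$.
By the inequality of \cite{hoeffding1963}, the mean of $n$ i.i.d.\ Bernoulli variables differs from its expectation by more than $r$ with probability at most $2e^{-2nr^2}$.
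Define $Z_n=\Pi(\|\bm{P}-\hat{\bm{P}}(X^{(n)})\|>r\mid X^{(n)})$, and let $E_0$ denote expectation under the truth.
Bayes' formula, Eq~\eqref{eq: domination}, and Hoeffding's inequality for each of the $M(N+1)$ cells give
\begin{align*}
E_0[Z_n]
&=\sum_x\frac{f_{\bm{P}^{(0)}}(x)}{m(x)}\int\mathbf{1}\{\|\bm{P}-\hat{\bm{P}}(x)\|>r\}\,f_{\bm{P}}(x)\,\Pi(d\bm{P})\\
&\le\frac{e^{n\epsilon}}{\Pi(B_\epsilon)}\int\sum_x\mathbf{1}\{\|\bm{P}-\hat{\bm{P}}(x)\|>r\}\,f_{\bm{P}}(x)\,\Pi(d\bm{P})\\
&\le\frac{2M(N+1)}{\Pi(B_\epsilon)}\,e^{n\epsilon-2nr^2}.
\end{align*}
With $\epsilon=r^2$ this bound is summable in $n$.
Hence $\sum_nZ_n<\infty$, and in particular $Z_n\to0$, almost surely.
By the strong law of large numbers, almost surely $\|\hat{\bm{P}}(X^{(n)})-\bm{P}^{(0)}\|\le r$ for all large $n$.
For those $n$, the triangle inequality gives $\Pi(\|\bm{P}-\bm{P}^{(0)}\|>s\mid X^{(n)})\le Z_n$, which proves (ii).
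\end{proof}

\end{document}
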